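# The Exact Price of Lipschitz Regularization in Distributionally Robust Multi-Step Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated traffic predictor of Ma, Yang and Jiao is posed as a Wasserstein distributionally robust problem, but is trained on an upper bound, the empirical loss plus a Lipschitz penalty. We determine how much could be gained by solving the robust problem itself. We consider unrestricted predictors with $H$ outputs, a loss equal to a norm of the residual, given radii, and worst-case data sets. For one client with Euclidean inputs and errors, the largest ratio between the two optimal values, over all dimensions, is exactly $1.3390\ldots$, a constant given by complete elliptic integrals. For any error norm, the largest ratio over all input geometries is exactly the projection constant of that norm. In each fixed geometry, the ratio equals a Lipschitz extension modulus up to universal factors. For mean absolute error with $\ell_1$ transport cost and at least $100H$ features, it is $\Theta(\sqrt H)$. All results extend to several clients with different radii, and the same ratios are approached by the true worst-case risk of the trained predictor. A convex program on the pooled samples always comes within a factor of two of the robust optimum.

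**Index Terms.** Multi-step prediction, federated learning, distributionally robust optimization, Lipschitz regularization, Lipschitz extension.

## I. Introduction

Clients that protect their traffic records with random noise must train on data that differ from the data they wish to predict. The BAFDP framework of Ma, Yang and Jiao [1] handles this by placing a Wasserstein ball around each client's noisy samples and minimizing the average worst-case loss. Proposition 1 of [1] bounds each worst-case loss by the empirical loss plus the radius times a Lipschitz constant. The algorithm of [1] is derived from this bound.

However, the convergence analysis in [1] does not show what is lost in this step. The question cannot be settled by examining one predictor at a time. A steep predictor may have a loose bound, and yet another predictor may be equally robust and have a tight one. For one client and a scalar output this is what happens, and nothing is lost [2]. BAFDP, by contrast, forecasts up to $H=24$ steps and shares one model among clients with different radii.

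To measure the loss, we define the *price* $\Pi$ as the largest ratio, over all data sets, between the optimal values of the regularized and robust problems. Predictors are unrestricted and the loss is a norm of the residual. The radii $\rho_1,\dots,\rho_M$ turn out to matter only through
$$\Gamma=\frac{\rho_1+\dots+\rho_M}{\min_i\rho_i},$$
which equals $1$ for a single client. Our contributions are as follows.

- **A sharp Euclidean constant.** For Euclidean inputs and errors, we compute the supremum of $\Pi$ over all dimensions, for every $\Gamma$ (Theorem 1). It is $1.3390\ldots$ when $\Gamma=1$. The proof gives a sharp form of Kirszbraun's extension theorem for data with error bars.
- **All other norms.** The supremum of $\Pi$ over input geometries is $\Gamma$ times the projection constant of the error norm. In every geometry, $\Pi/\Gamma$ is comparable to the Lipschitz extension modulus (Theorem 2). For mean absolute error (MAE), the price can therefore grow like $\sqrt H$, and no faster.
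- **Consequences for training.** On suitable data, every minimizer of the regularized objective has true worst-case risk nearly $\Pi$ times the optimum (Proposition 2). A centralized convex program guarantees a factor of $2$ in all cases (Proposition 3).

Section II reviews earlier work and Section III defines the problem. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Related Work

### A. Robust Learning from Private Data

Farokhi [3] used Wasserstein balls to account for local privacy noise, and Shi *et al.* [4] brought this approach to federated learning. BAFDP [1] adds asynchronous updates and protection against Byzantine clients. These additions concern how the regularized objective is minimized. We study the objective itself, so our lower bounds persist when there is no delay, attack or optimization error.

### B. Robustness and Regularization

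The Lipschitz bound is exact for convex losses on the whole space [5], and it has been applied to neural networks [6]. Cranko *et al.* [7] bounded its slack by the nonconvexity of the loss, and Chu *et al.* [8] gave broad sufficient conditions for equality. Their results concern a fixed loss function.

The closest work is by Zhang, Yang and Gao [2]. They optimized over all scalar policies in the newsvendor problem and showed that some robust optimal policy is Lipschitz. The case $M=H=1$ of Theorem 2 is essentially their result. To our knowledge, the ratio of optimal values has not been determined for vector outputs.

### C. Lipschitz Extension

Kirszbraun [9] proved that Lipschitz maps between Hilbert spaces extend with the same constant. Ball [10] related extension problems to reversible Markov chains by duality; see also Mendel and Naor [11]. Our Euclidean upper bound follows that strategy. The new ingredients are a particular random time for the chain and an example that matches it exactly.

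We also use Schoenberg's representation of the square root of a Euclidean distance [12] and Lindenstrauss's linearization argument [13]. The cone in Theorem 2 adapts the known connection between projections and Lipschitz selections of convex sets [14]. Naor [15] recently proved that Lipschitz maps from subsets of Hilbert space into $L_1$ extend with a universal loss; see also [16]. We use this only for the upper bound in Theorem 2(c).

## III. Problem Formulation

### A. Predictors and Uncertainty Sets

The input domain $\mathcal X\neq\{0\}$ is a closed convex cone in a finite-dimensional space with norm $|\cdot|$. The main case is the whole space $\ell_p^d$. The output space is $Y=(\mathbb R^H,\|\cdot\|)$. A predictor is a Borel map $g:\mathcal X\to Y$, and its loss is $\|g(x)-y\|$. Up to scaling, $Y=\ell_1^H$ gives MAE and $Y=\ell_2^H$ gives the root mean square error of one forecast window.

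Client $i$ holds $N$ already perturbed samples $(x_j,y_j)$, $j\in I_i$, with empirical distribution $\tilde{\mathbb D}_i$. Repeated samples are allowed. Its radius $\rho_i>0$ is given.

Since [1] does not fix the transport cost, we allow any of the three below. In each case, the Lipschitz constant of the loss is $G(g)=h(\operatorname{Lip}g)$.

| Transport cost | $h(L)$ |
|---|---|
| $\lvert x-x'\rvert$, with labels fixed | $L$ |
| $\lvert x-x'\rvert+\lVert y-y'\rVert$ | $\max\{L,1\}$ |
| $(\lvert x-x'\rvert^2+\lVert y-y'\rVert^2)^{1/2}$ | $(1+L^2)^{1/2}$ |

Each $h$ is nondecreasing and 1-Lipschitz. It satisfies $L\le h(L)\le L+1$, and $h(CL)\le Ch(L)$ for $C\ge1$.

### B. The Two Objectives

The robust and regularized objectives are
$$\mathcal R(g)=\frac1M\sum_{i=1}^M\ \sup_{W_1(\mathbb Q,\tilde{\mathbb D}_i)\le\rho_i}\mathbb E^{\mathbb Q}\|g(x)-y\|,$$
$$\mathcal S(g)=\frac1M\sum_{i=1}^M\Big(\mathbb E^{\tilde{\mathbb D}_i}\|g(x)-y\|+\rho_iG(g)\Big).$$
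Proposition 1 of [1] states that $\mathcal R\le\mathcal S$. The minimum of $\mathcal S$ is attained, by the Arzelà–Ascoli theorem.

**Definition 1** (Price). $\Pi=\Pi(\mathcal X,Y)$ is the least constant such that $\min\mathcal S\le\Pi\inf\mathcal R$ for every $N$ and every data set.

We use the dual form of the robust objective:
$$\mathcal R(f)=\frac1M\sum_{i=1}^M\inf_{\lambda_i\ge0}\Big(\rho_ih(\lambda_i)+\frac1N\sum_{j\in I_i}r_j(f,\lambda_i)\Big),\tag{1}$$
where
$$r_j(f,\lambda)=\sup_{x\in\mathcal X}\big(\|f(x)-y_j\|-\lambda|x-x_j|\big)\ \ge\ \|f(x_j)-y_j\|.$$
This is standard Wasserstein duality [17]. For finitely many atoms it is Lagrange duality with one strictly feasible constraint.

When labels may move, the multiplier $\Lambda$ must be at least $1$, and the worst label moves directly away from $f(x)$. Maximizing over the length of that move leaves $r_j(f,\lambda)$ with $\Lambda=h(\lambda)$. Since $r_j$ is nonincreasing in $\lambda$, the infimum in (1) may be restricted to $\lambda_i>0$.

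*Remark.* For $\mathcal X=\ell_p^d$, both optimal values are unchanged if predictors must be ReLU networks of unrestricted size. First clip the input to a box containing the data, which increases no distance. For $\mathcal R$, interpolate $f$ linearly on a triangulation of mesh $\delta$. By convexity, this increases $r_j(f,\lambda)$ by at most $\lambda\delta$. For $\mathcal S$, mollify first and interpolate on a fine regular grid, so that the derivatives converge uniformly. The resulting continuous piecewise linear maps are ReLU networks [18].

## IV. Method

### A. Reduction to Extension with Error Bars

**Definition 2.** A finite family $(x_j,y_j,r_j)$ with $r_j\ge0$ is *consistent* if some Borel map $f$ satisfies
$$\|f(x)-y_j\|\le r_j+|x-x_j|\quad\text{for all }x\in\mathcal X\text{ and all }j.\tag{2}$$
A pair $(\alpha,\beta)$ is *admissible* if every consistent family has an $\alpha$-Lipschitz map $g:\mathcal X\to Y$ with $\|g(x_j)-y_j\|\le\beta r_j$ for all $j$.

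Taking $x=x_k$ in (2) shows that a consistent family satisfies
$$\|y_j-y_k\|\le r_j+r_k+|x_j-x_k|.\tag{3}$$

Fix unit vectors $u\in\mathcal X$ and $v\in Y$. The family $\{(0,0,0),(u,v,0)\}$ is consistent, with $f(x)=|x|v$. Hence admissibility forces $\alpha\ge1$.

**Proposition 1.** For each of the three transport costs,
$$\Pi=\inf\{C:\ (C/\Gamma,C)\text{ is admissible}\}.$$

*Proof:* Suppose that $(C/\Gamma,C)$ is admissible. Take $f$ and positive $\lambda_i$ for which the expression in (1) is finite. Put $r_j=r_j(f,\lambda_i)$ for $j\in I_i$, and $\lambda=\max_i\lambda_i$.

The pooled family $(x_j,y_j/\lambda,r_j/\lambda)$ is consistent. So some $g$ has $\operatorname{Lip}g\le C\lambda/\Gamma$ and $\|g(x_j)-y_j\|\le Cr_j$. Since $C/\Gamma\ge1$,
$$M\mathcal S(g)\le\frac CN\sum_jr_j+C\,h(\lambda)\min_i\rho_i\le C\Big(\frac1N\sum_jr_j+\sum_i\rho_ih(\lambda_i)\Big).$$
Thus $\Pi\le C$.

Conversely, suppose that a consistent family shows $(C/\Gamma,C)$ to be inadmissible. In (2) we may set $f(x)=0$ wherever $\min_j|x-x_j|\ge\max_j\|y_j\|$. Then $f$ is bounded and has bounded support.

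Consider the vectors $((e_j)_j,L)$ for which some $g$ has $\|g(x_j)-y_j\|\le e_j$ and $\operatorname{Lip}g\le L$. They form a closed, convex, upward closed subset of the nonnegative orthant. This set misses $((Cr_j)_j,C/\Gamma)$, so nonnegative weights strictly separate the two. Increasing the weights slightly and normalizing, we obtain positive rationals $p_j$ with sum $1$, and $\rho>0$, such that
$$\kappa:=\inf_g\Big(\sum_jp_j\|g(x_j)-y_j\|+\Gamma\rho\operatorname{Lip}g\Big)>C\Big(\sum_jp_jr_j+\rho\Big).$$

Let client 1 have the smallest radius. Put $s=\rho_1/\rho$, and let $t$ be large. Give client 1 the samples $(sx_j,ty_j)$ with frequencies $p_j$, and set $F(x)=tf(x/s)$. Give every other client copies of $(x_\infty,0)$, where $x_\infty$ is so remote that $\|F(x)\|\le|x-x_\infty|$ for all $x$.

Rescaling and $h(L)\ge L$ give $M\min\mathcal S\ge t\kappa$. Using $\lambda_1=t/s$ and $\lambda_i=1$ for $i>1$ in (1) gives
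$$M\mathcal R(F)\le t\Big(\sum_jp_jr_j+\rho\Big)+2\sum_i\rho_i.$$
For large $t$, the ratio exceeds $C$. ∎

### B. Risk of the Trained Predictor

Every minimizer $\hat g$ of $\mathcal S$ satisfies $\mathcal R(\hat g)\le\Pi\inf\mathcal R$. One might hope that its true risk is much better than this certificate. A single rare outlier rules that out.

**Proposition 2.** For every $0<C<\Pi$, there is a data set on which every minimizer $\hat g$ of $\mathcal S$ satisfies $\mathcal R(\hat g)>C\inf\mathcal R$.

*Proof:* Start from data with $\min\mathcal S>C\inf\mathcal R$. Put $\bar\rho=\frac1M\sum_i\rho_i$ and $Q=(\mathcal S(0)+1)/\bar\rho$.

By repeating samples, give client 1 the extra point $(x_0,y_0)=(n^3u,Qn^3v)$ with frequency $n^{-4}$. Its other frequencies are multiplied by $1-n^{-4}$. Denote the new objectives by $\mathcal R_n$ and $\mathcal S_n$. Implied constants below do not depend on $n$ or on the choice of minimizer.

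Clearly $\min\mathcal S_n\ge(1-n^{-4})\min\mathcal S$. For fixed $f$, $\lambda_1$ and $j\in I_1$,
$$r_0(f,\lambda_1)\le r_j(f,\lambda_1)+\|y_0-y_j\|+\lambda_1|x_0-x_j|=O(n^3)$$
whenever $r_j(f,\lambda_1)$ is finite. Hence $\limsup_n\inf\mathcal R_n\le\inf\mathcal R$.

Let $\hat g$ minimize $\mathcal S_n$, and put $L=\operatorname{Lip}\hat g$. For large $n$, comparison with the zero predictor gives $L\le Q$ and $\|\hat g(0)\|=O(1)$. Define
$$\pi(x)=(1-|x|/n^2)_+\,x,\qquad g'(x)=\hat g(\pi(x))+L(|x|-n^2)_+\,v.$$
For $|x|\le|x'|\le n^2$,
$$\pi(x)-\pi(x')=(1-|x'|/n^2)(x-x')+x\,(|x'|-|x|)/n^2,$$
which has norm at most $|x-x'|$. Thus $g'$ is $L$-Lipschitz both inside and outside the ball of radius $n^2$. Splitting segments at the sphere shows that it is $L$-Lipschitz on $\mathcal X$.

At the original samples, $g'$ differs from $\hat g$ by $O(n^{-2})$. Minimality of $\hat g$ therefore gives
$$\|\hat g(x_0)-y_0\|\le\|g'(x_0)-y_0\|+O(n^2)\le(Q-L)n^3+O(n^2).$$
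It follows that $\|\hat g(x_0)\|\ge Ln^3-O(n^2)$.

Now consider any client in (1). If $\lambda_i\le L-n^{-1/2}$, taking $x=x_0$ gives $r_j(\hat g,\lambda_i)\ge n^{5/2}-O(n^2)$ for all its original samples. Such a multiplier cannot be near optimal, because $\mathcal R_n(\hat g)\le\mathcal S_n(\hat g)=O(1)$. For all other multipliers, $h(\lambda_i)\ge h(L)-n^{-1/2}$ and $r_j\ge\|\hat g(x_j)-y_j\|$. Therefore
$$\mathcal R_n(\hat g)\ge\min\mathcal S_n-\bar\rho\,n^{-1/2},$$
and a large $n$ proves the claim. ∎

### C. Euclidean Errors

For $0<a<1$, define the complete elliptic integrals
$$\mathrm K=\int_0^{\pi/2}\frac{d\phi}{\sqrt{\cos^2\phi+a\sin^2\phi}},\qquad \mathrm E=\int_0^{\pi/2}\sqrt{\cos^2\phi+a\sin^2\phi}\,d\phi.$$
Put $D=(1+a)\mathrm K-2\mathrm E$.

**Theorem 1** (Sharp Euclidean price). Let
$$C_*(\Gamma)^2=\max_{0<a<1}\frac{\pi+2D\mathrm K}{\pi\Gamma^{-2}+2D^2}.$$
For every $d$,
$$\sqrt{\frac d{d+2}}\;C_*(\Gamma)\le\sup_H\Pi(\ell_2^d,\ell_2^H)\le C_*(\Gamma).$$
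In particular, the supremum over $d$ and $H$ equals $C_*(\Gamma)$.

Numerically, $C_*(1)=1.3390\ldots$, attained near $a=0.0242$.

The proof has four steps. We introduce a family of filters, use them to construct Lipschitz predictors, use the same filters to construct hard data, and match the two bounds.

*Step 1: Filters.* On $(0,\infty)$, let
$$m(\omega)=\sqrt{\frac{1+a\omega}{1+\omega}},\qquad d\nu=\frac{\omega^{-3/2}}{\sqrt{2\pi}}\,d\omega.$$
We have
$$1-m^2=(1-a)\frac{\omega}{1+\omega},\qquad\int(1-e^{-\omega t})\,d\nu=\sqrt{2t}\quad(t\ge0).\tag{4}$$
Define the positive numbers
$$A=\int\frac{(1-m)^2}{m}\,d\nu,\qquad B=\int\frac{\omega}{(1+\omega)m}\,d\nu,\qquad b=\frac1{1-a}\int(1-m)\,d\nu.$$
The identity $(1-m)^2/m+2(1-m)=(1-m^2)/m$ gives
$$\frac A{1-a}+2b=B.\tag{5}$$

Substitute $\omega=\tan^2\phi$, so that $m^2=\cos^2\phi+a\sin^2\phi$. For $b$, integrate by parts first. This yields
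$$B=\sqrt{\tfrac2\pi}\,\mathrm K,\qquad b=\sqrt{\tfrac2\pi}\int_0^{\pi/2}\frac{\cos^2\phi}{m}\,d\phi=\sqrt{\tfrac2\pi}\,\frac{\mathrm E-a\mathrm K}{1-a}.$$
By (5), $A=\sqrt{2/\pi}\,D$. The fraction in the theorem is therefore $(1+AB)/(\Gamma^{-2}+A^2)$.

Frullani's integral gives
$$\log m(\omega)=-\int_0^\infty(1-e^{-\omega t})\,\frac{e^{-t}-e^{-t/a}}{2t}\,dt.$$
The density on the right is nonnegative and integrable. Hence $m(\omega)=\mathbb Ee^{-\omega\tau}$ for a compound Poisson variable $\tau\ge0$. Differentiation at zero and (4) give
$$\mathbb E[2\tau]=1-a,\qquad\mathbb E\sqrt{2\tau}=(1-a)b.\tag{6}$$

*Step 2: Constructing a Lipschitz predictor.*

**Lemma 1.** For Euclidean $\mathcal X$ and $Y$ and every $a\in(0,1)$, the pair defined by
$$\alpha_a^2=1+bA,\qquad\beta_a^2=\frac1{1-a}+\frac bA$$
is admissible.

*Proof:* Fix a consistent family, with $f$ as in (2). By Kirszbraun's theorem, it suffices to find vectors $g_j$ with
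$$\|g_j-y_j\|^2\le\beta_a^2r_j^2,\qquad\|g_j-g_k\|^2\le\alpha_a^2|x_j-x_k|^2.$$
The left sides are convex and jointly coercive. By separation, as in Proposition 1, it suffices to prove for all positive weights $p_j$ and $c_{jk}=c_{kj}$ that
$$\min_{(g_j)}\Big(\sum_jp_j\|g_j-y_j\|^2+\sum_{j<k}c_{jk}\|g_j-g_k\|^2\Big)\le\beta_a^2\bar r^2+\alpha_a^2\bar s^2,\tag{7}$$
where $\bar r^2=\sum_jp_jr_j^2$ and $\bar s^2=\sum_{j<k}c_{jk}|x_j-x_k|^2$.

Let $(\Delta z)_j=p_j^{-1}\sum_kc_{jk}(z_j-z_k)$. This operator is self-adjoint and positive semidefinite for the $p$-weighted inner product. The matrices $e^{-t\Delta}$ are stochastic and reversible with respect to $p$. So is
$$P=m(\Delta)=\mathbb Ee^{-\tau\Delta}.$$

The minimum in (7) is attained at $g=(I+\Delta)^{-1}y$. By (4), its value is
$$\langle y,\Delta(I+\Delta)^{-1}y\rangle_p=\frac{\langle y,(I-P^2)y\rangle_p}{1-a}.$$
The numerator is an average of variances, so consistency gives
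$$\begin{aligned}
\langle y,(I-P^2)y\rangle_p&=\sum_kp_k\min_{z\in Y}\sum_jP_{kj}\|y_j-z\|^2\\
&\le\sum_{k,j}p_kP_{kj}\|y_j-f(x_k)\|^2\\
&\le\sum_{k,j}p_kP_{kj}\big(r_j+|x_j-x_k|\big)^2.
\end{aligned}$$

For fixed $t$, the inequality $1-e^{-t\omega}\le t\omega$ implies
$$\sum_{k,j}p_k(e^{-t\Delta})_{kj}|x_j-x_k|^2=2\langle x,(I-e^{-t\Delta})x\rangle_p\le2t\bar s^2.$$
Also $\sum_{k,j}p_k(e^{-t\Delta})_{kj}r_j^2=\bar r^2$. Apply Minkowski's inequality for each value of $\tau$, and then use (6). The minimum in (7) is at most
$$\frac{\mathbb E(\bar r+\sqrt{2\tau}\,\bar s)^2}{1-a}=\frac{\bar r^2}{1-a}+2b\bar r\bar s+\bar s^2.$$
Finally, $2\bar r\bar s\le\bar r^2/A+A\bar s^2$ proves (7). ∎

*Step 3: Constructing hard data.* Let $\sigma$ be a finite Borel measure on a Euclidean space, and let $\xi$ be a measurable map from that space to $\mathbb R^d$. Regard $\mathcal H=\mathbb R^d\oplus L^2(\sigma;\mathbb C)$ as a real Hilbert space. Define
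$$y(x)=\big(x,e^{\mathrm i\langle\xi,x\rangle}\big),\qquad\theta=|\xi|^2/d.$$

**Lemma 2.** If $g:\mathbb R^d\to\mathcal H$ is $\alpha$-Lipschitz and $\|g(x)-y(x)\|\le\varepsilon$ for all $x$, then
$$\alpha^2+\varepsilon^2\ge J:=1+\int\frac\theta{1+\theta}\,d\sigma.$$

*Proof:* Let $z(x)=(x,e^{\mathrm i\langle\xi,x\rangle}/(1+\theta))$. This map has bounded, continuous first and second derivatives. At every point,
$$z-y=\frac1d\sum_k\partial_k^2z,\qquad\|z-y\|^2+\frac1d\sum_k\|\partial_kz\|^2=J.$$
The map $w=g-z$ is bounded and Lipschitz, hence differentiable almost everywhere. Expanding the squares gives, almost everywhere,
$$\varepsilon^2+\alpha^2\ge\|g-y\|^2+\frac1d\sum_k\|\partial_kg\|^2\ge J+\frac2d\sum_k\partial_k\langle\partial_kz,w\rangle.$$
The last term is the divergence of a bounded Lipschitz vector field. Its average over a growing cube tends to zero. ∎

**Lemma 3.** If $(\alpha,\beta)$ is admissible for $(\ell_2^d,\ell_2^H)$ for every $H$, then for every $a\in(0,1)$,
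$$\alpha^2+\beta^2A^2\ge1+\frac d{d+2}AB.$$

*Proof:* Let $\gamma_d$ be the standard Gaussian measure. On the pairs $(\omega,\zeta)\in[\delta,1/\delta]\times\mathbb R^d$, take
$$d\sigma=\frac A{m(\omega)}\,d\nu(\omega)\,d\gamma_d(\zeta),\qquad\xi=\sqrt\omega\,\zeta.$$
Define $f(x)=(x,m(\omega)e^{\mathrm i\langle\xi,x\rangle})$. With $s=|x-x'|$, the Gaussian characteristic function and (4) give
$$\begin{aligned}
\|f(x)-y(x')\|^2&=s^2+A\int_\delta^{1/\delta}\Big(\frac{(1-m)^2}m+2\big(1-e^{-\omega s^2/2}\big)\Big)d\nu\\
&\le s^2+A^2+2As=(A+s)^2.
\end{aligned}$$

For a finite set $F\subset\mathbb R^d$, project $f$ orthogonally onto the span of $y(F)$. This shows that the family $(x,y(x),A)_{x\in F}$ is consistent in a finite-dimensional Euclidean space. Admissibility supplies an $\alpha$-Lipschitz map $g_F$ within $\beta A$ of $y$ on $F$.

Let $F$ increase to $\mathbb Q^d$, take a diagonal weak limit, and extend by continuity. The resulting $g:\mathbb R^d\to\mathcal H$ is $\alpha$-Lipschitz and within $\beta A$ of $y$ everywhere. Thus Lemma 2 applies with $\varepsilon=\beta A$.

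Here $\theta=\omega Z$, where $Z=|\zeta|^2/d$ has $\mathbb EZ=1$ and $\mathbb EZ^2=1+2/d$. By Cauchy–Schwarz,
$$\mathbb E\frac{\omega Z}{1+\omega Z}\ge\frac{\omega(\mathbb EZ)^2}{\mathbb E[Z(1+\omega Z)]}\ge\frac d{d+2}\cdot\frac\omega{1+\omega}.$$
Integrate against $A\,m^{-1}d\nu$ and let $\delta\to0$. ∎

*Step 4: Proof of Theorem 1.* Proposition 1 and Lemma 3 give, for every $a$,
$$\sup_H\Pi(\ell_2^d,\ell_2^H)^2\ge\frac d{d+2}\cdot\frac{1+AB}{\Gamma^{-2}+A^2}.\tag{8}$$

The integral formula for $b$ shows that $b$ is bounded above and away from zero. Moreover, $A\to\infty$ as $a\to0$, and $A\to0$ as $a\to1$. Hence $\beta_a/\alpha_a$ tends to $0$ at one endpoint and to $\infty$ at the other. By continuity, some $a$ has $\beta_a=\Gamma\alpha_a$.

By (5),
$$\alpha_a^2+\beta_a^2A^2=1+2bA+\frac{A^2}{1-a}=1+AB.$$
For this $a$, Lemma 1 and Proposition 1 give, in all dimensions,
$$\Pi^2\le\beta_a^2=\frac{1+AB}{\Gamma^{-2}+A^2}.$$
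Letting $d\to\infty$ in (8) shows that this $a$ attains the maximum. Both inequalities of the theorem follow. ∎

### D. General Error Norms

Let $\mathsf e(\mathcal X,Y)$ be the least constant such that every 1-Lipschitz map from a subset of $\mathcal X$ to $Y$ has an extension to $\mathcal X$ with that Lipschitz constant. By Arzelà–Ascoli, it suffices to consider finite subsets.

The *projection constant* $\mathsf p(Y)$ is the infimum of the norms of linear projections from a space $\ell_\infty(T)$ onto an isometric copy of $Y$. It does not depend on the embedding. The following facts are classical [19], [20]:

- $\mathsf p(Y)\le\sqrt H$.
- $\mathsf p(Y)=1$ exactly when $Y$ is isometric to $\ell_\infty^H$.
- $\mathsf p(\ell_1^H)=H2^{1-H}\binom{H-1}{\lfloor(H-1)/2\rfloor}\sim\sqrt{2H/\pi}$.

**Theorem 2** (Price in general geometries).

(a) Always $\Gamma\le\Pi(\mathcal X,Y)\le\Gamma\,\mathsf p(Y)$. For every $Y$, the supremum over input cones and their norms is $\Gamma\,\mathsf p(Y)$. It is attained if the norm of $Y$ is polyhedral.

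(b) Always $\frac12\Gamma\,\mathsf e(\mathcal X,Y)\le\Pi(\mathcal X,Y)\le6\,\Gamma\,\mathsf e(\mathcal X,Y)$.

(c) There is a universal $c$ such that, for $1\le p\le2$ and all $d,H$,
$$\Pi(\ell_p^d,\ell_1^H)\le c\,\Gamma\,d^{1/p-1/2}.$$
If $d\ge100H$, then $\Pi(\ell_p^d,\ell_1^H)\ge\Gamma H^{1/p-1/2}/40$.

We use the following form of the linearization argument in [13].

**Lemma 4.** Suppose that $\mathcal X$ has nonempty interior in its ambient space $X$ and contains a subspace $V$. If a linear map $T:V\to Y$ has an $\alpha$-Lipschitz extension to $\mathcal X$, then it has a linear extension to $X$ of norm at most $\alpha$.

*Proof:* Fix an interior point $x_0$. Since $\mathcal X+V=\mathcal X$, we can mollify the extension on a neighborhood of $x_0+V$. The resulting map $\tilde g$ has derivative of norm at most $\alpha$, and $\tilde g(x_0+z)-Tz$ is bounded for $z\in V$.

Average the derivative of $\tilde g$ over growing cubes in $x_0+V$. Any limit point has norm at most $\alpha$. It agrees with $T$ on $V$ by the fundamental theorem of calculus. ∎

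*Proof of Theorem 2:* (a) The lower bound $\Gamma$ holds because admissibility forces $\alpha\ge1$.

For the upper bound, regard $Y$ as a subspace of $\ell_\infty(T)$. Given a consistent family, define
$$\Phi(x)_t=\min_j\big((y_j)_t+r_j+|x-x_j|\big),\qquad t\in T.$$
This map is 1-Lipschitz, and (3) gives $\|\Phi(x_j)-y_j\|_\infty\le r_j$. Composing with a projection $P$ onto $Y$ shows that $(\|P\|,\|P\|)$ is admissible. Hence $\Pi\le\Gamma\mathsf p(Y)$.

For sharpness, first let $Y$ be polyhedral, so that $Y\subset\ell_\infty^n$ for some $n$. Take the polyhedral cone
$$\mathcal X=\{(z^-,z^+)\in\ell_\infty^{2n}:\ z^-\le y\le z^+\text{ coordinatewise for some }y\in Y\}.$$
It has $(-\mathbf 1,\mathbf 1)$ as an interior point and contains $V=\{(y,y):y\in Y\}$. Let $f(z^-,z^+)$ be the feasible $y$ of least Euclidean norm. Comparing coordinates gives
$$\|f(x)-y\|\le|x-(y,y)|\quad\text{for all }x\in\mathcal X,\ y\in Y.$$
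Every finite family of triples $((y,y),y,0)$ is therefore consistent.

If $(\alpha,\beta)$ is admissible, Arzelà–Ascoli gives an $\alpha$-Lipschitz extension of $(y,y)\mapsto y$ to $\mathcal X$. Lemma 4 gives a linear extension $\Psi$ of norm at most $\alpha$. Then $z\mapsto\Psi(z,z)$ projects $\ell_\infty^n$ onto $Y$, so $\alpha\ge\mathsf p(Y)$.

Any norm is within a factor $1+\varepsilon$ of a polyhedral norm. Such a change alters admissible pairs and $\mathsf p(Y)$ by at most the same factor. This proves (a).

(b) Let $\varphi$ be 1-Lipschitz on a finite set $\{x_j\}$. If $x_k$ is a nearest point to $x$, then
$$\|\varphi(x_k)-\varphi(x_j)\|\le|x_k-x_j|\le2|x-x_j|.$$
Thus $(x_j,\varphi(x_j)/2,0)$ is consistent, and admissibility implies $\mathsf e\le2\alpha$. This proves the lower bound.

For the upper bound, we use a Vitali-type selection. Order a consistent family by nondecreasing $r_j$. Keep $j$ if $|x_j-x_k|>r_j$ for every previously kept $k$. By (3), the map $x_j\mapsto y_j$ is 3-Lipschitz on the kept points. Extend it to a $3\mathsf e$-Lipschitz map $g$.

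Each discarded $j$ has a kept $k$ with $r_k\le r_j$ and $|x_j-x_k|\le r_j$. Therefore
$$\|g(x_j)-y_j\|\le\|g(x_j)-g(x_k)\|+\|y_k-y_j\|\le(3\mathsf e+3)r_j.$$
So $(3\mathsf e,3\mathsf e+3)$ is admissible, and $\Pi\le6\Gamma\mathsf e$.

(c) Naor's theorem [15] states that $\mathsf e(\ell_2,L_1)<\infty$. Since $\ell_1^H$ is 1-complemented in $L_1$, comparison of the $\ell_p^d$ and $\ell_2^d$ norms gives
$$\mathsf e(\ell_p^d,\ell_1^H)\le d^{1/p-1/2}\,\mathsf e(\ell_2,L_1).$$
The upper bound now follows from (b).

The lower bound uses a classical type of linear obstruction; compare [21]. Since $\mathsf e(\ell_p^d,Y)$ is nondecreasing in $d$, take $d=100H$. Let $W$ be a random $d\times H$ sign matrix with rows $w_k$.

Khintchine's inequality gives $\mathbb E|\langle w_k,z\rangle|\ge\|z\|_2/\sqrt2$. Symmetrization and contraction [22] give
$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle w_1,z\rangle|-\frac1d\|Wz\|_1\Big)\le2\sqrt{H/d}=\frac15.$$
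Hence some $W$ satisfies $\|Wz\|_1\ge\frac d2\|z\|_2$ for all $z$. Consequently,
$$\|Wz\|_p\ge\tfrac12d^{1/p}H^{-1/2}\|z\|_1.$$

The map $Wz\mapsto z$ into $\ell_1^H$ thus has norm at most $2\sqrt H\,d^{-1/p}$. Any linear extension $\Psi:\ell_p^d\to\ell_1^H$ satisfies
$$H=\operatorname{tr}(\Psi W)=\sum_{k=1}^d\langle w_k,\Psi e_k\rangle\le d\,\|\Psi\|.$$
By Lemma 4,
$$\mathsf e(\ell_p^d,\ell_1^H)\ge\tfrac12\sqrt H\,d^{1/p-1}\ge H^{1/p-1/2}/20.$$
Part (b) completes the proof. ∎

Theorem 2 separates two sources of loss. The factor $\Gamma$ arises because all clients pay for the steepest part of the shared predictor. The remaining factor arises because a predictor that respects the data need not be Lipschitz between pairs of unseen inputs. For MAE, this second factor is bounded under Euclidean transport. Under $\ell_1$ transport with $d\ge100H$, parts (a) and (c) show that it is $\Theta(\sqrt H)$.

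### E. A Reformulation with Price at Most Two

Both sources of loss can be capped if the perturbed samples may be pooled. Write $i(j)$ for the owner of sample $j$.

**Algorithm 1.**

1. Over $\lambda_i,r_j\ge0$, minimize
$$\frac1M\sum_i\Big(\rho_ih(\lambda_i)+\frac1N\sum_{j\in I_i}r_j\Big)$$
subject to $\|y_j-y_k\|\le r_j+r_k+\lambda_{i(j)}|x_j-x_k|$ for all ordered pairs $(j,k)$.
2. At input $x$, predict $\hat f(x)=y_k$, where $k$ is the first index minimizing $\psi_k(x)=r_k+\lambda_{i(k)}|x-x_k|$.

Step 1 is a linear program for the first two transport costs and a second-order cone program for the third.

**Proposition 3.** For all $\mathcal X$, $Y$, radii and data, $\mathcal R(\hat f)\le2\inf\mathcal R$.

*Proof:* For any $f$ and multipliers, finite values $r_j=r_j(f,\lambda_{i(j)})$ satisfy the constraints, as is seen by evaluating $f$ at $x_k$. By (1), the optimum of the program is at most $\inf\mathcal R$.

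If $k$ is selected at $x$, then for every $j$,
$$\|y_k-y_j\|\le r_j+r_k+\min\{\lambda_{i(j)},\lambda_{i(k)}\}\,|x_j-x_k|\le\psi_j(x)+\psi_k(x)\le2\psi_j(x).$$
Thus $r_j(\hat f,2\lambda_{i(j)})\le2r_j$. Now use (1) and $h(2\lambda)\le2h(\lambda)$. ∎

Algorithm 1 is centralized and has no protection against Byzantine clients. It shows that the large prices come from the Lipschitz reformulation, and that the robust problem itself is easy to approximate.

## V. Examples

### A. One Feature and Three Forecast Steps

The Euclidean price already exceeds $1$ in small dimensions. In Lemma 2, take $d=1$ and $\xi=1$, and let $\sigma$ be one atom of mass $16/9$. Then $\mathcal H=\mathbb R^3$ and the labels $y(x)$ lie on a helix.

Put $f(x)=(x,\frac12e^{\mathrm ix})$ and $s=|x-x'|$. The elementary bound $1-\cos s\le3s/4$ gives
$$\|f(x)-y(x')\|^2=s^2+\tfrac49+\tfrac{16}9(1-\cos s)\le\big(\tfrac23+s\big)^2.$$
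As in Lemma 3, every admissible pair satisfies $\alpha^2+\frac49\beta^2\ge\frac{17}9$. For one client, this gives
$$\Pi(\ell_2^1,\ell_2^3)\ge\sqrt{17/13}>1.14.$$

### B. Summary for One Client

| Inputs | Error | Horizon | Price |
|---|---|---|---|
| Any | MAE | $H\le2$ | $1$ |
| $\ell_2^1$ | Euclidean | $H=3$ | at least $\sqrt{17/13}$ |
| $\ell_2^d$ | Euclidean | supremum over $d,H$ | $1.3390\ldots$ |
| $\ell_2^d$ | MAE | any $H$ | $O(1)$ |
| $\ell_1^d$ with $d\ge100H$ | MAE | any $H$ | $\Theta(\sqrt H)$ |
| Worst cone and norm | MAE | $H=24$ | $3.868\ldots$ |

The last row evaluates $\mathsf p(\ell_1^{24})$, for the one-day horizon used in [1]. The cone that attains it has very high dimension.

## VI. Conclusion

For unrestricted predictors and norm losses, we have determined how far the Lipschitz reformulation underlying BAFDP can fall short of its robust problem. The supremum over Euclidean dimensions is exactly $C_*(\Gamma)$. The supremum over all input geometries is exactly $\Gamma$ times the projection constant of the error norm. Both are approached by the actual worst-case risk of the trained predictor.

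These are worst-case statements for given radii. Our hard data sets are not normalized and are not meant to resemble measured traffic, and we do not treat networks of fixed size. The exact Euclidean price at fixed $d$ and $H\ge2$ remains open. It would also be useful to obtain the guarantee of Proposition 3 with an asynchronous, Byzantine-robust protocol.
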